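\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{\bf The exact critical follower weight in the hierarchical control of semilinear parabolic equations with interior degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Stackelberg--Nash control of a one-dimensional parabolic equation with an interior degeneracy, a bounded potential and a globally Lipschitz nonlinearity. The effort of the $i$-th follower carries the weight $e^{\kappa_i/(T-t)}$, $\kappa_i>0$. We find the exact critical value $\kappa_i^*$, an explicit quantity in the metric defined by the diffusion. If $\kappa_i>\kappa_i^*$ for all $i$ and the penalty parameters are large, the leader reaches any free trajectory while the followers are at a Nash quasi-equilibrium, for arbitrary observation regions and square integrable targets. If $\kappa_i<\kappa_i^*$ for some $i$, this is impossible for generic targets, provided each follower observes its own control region and that region is a finite union of intervals away from the boundary and the degenerate point. The degeneracy is arbitrary if it lies in the leader's region. Otherwise it is monotone, and either of order less than one, or strong and of order less than two with the leader acting on both sides. The main tool is a pair of Carleman estimates which cross the degenerate point with an arbitrarily small loss in the exponent.
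\end{abstract}

\noindent{\bf Key Words.} Degenerate parabolic equation, Stackelberg--Nash strategy, critical weight, Carleman estimate

\noindent{\bf 2020 Mathematics Subject Classification.} 93B05; 93B07; 35K65; 91A65.

\section{Introduction and main results}

Fix $T>0$, put $Q=(0,1)\times(0,T)$, and let $\omega\subset(0,1)$ be open and nonempty. For $i=1,\dots,N$, let $\omega_i$ and $O_{i,d}$ be subsets of $(0,1)$ of positive measure. The controlled equation is
\begin{equation}\label{state}
\begin{cases}
y_t-(a(x)y_x)_x+c(x,t)y=G(y)+f\chi_\omega+\sum_{i=1}^Nu_i\chi_{\omega_i}&\text{in }Q,\\
y(0,t)=y(1,t)=0&\text{in }(0,T),\\
y(x,0)=y_0(x)&\text{in }(0,1).
\end{cases}
\end{equation}
Here $c\in L^\infty(Q)$, $G:\mathbb R\to\mathbb R$ is globally Lipschitz and $y_0\in L^2(0,1)$. The leader chooses $f\in L^2(\omega\times(0,T))$ and the followers choose $u=(u_1,\dots,u_N)$. For some $x_0\in(0,1)$,
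\[
a\in C([0,1])\cap C^1([0,1]\setminus\{x_0\}),\qquad a(x_0)=0,\qquad a>0\ \text{ on }[0,1]\setminus\{x_0\}.
\]
Throughout the paper one of the following conditions is in force.

\medskip
\noindent{\bf Condition 1} (covered degeneracy). $x_0\in\omega$.

\noindent{\bf Condition 2} (uncovered weak degeneracy). $x_0\notin\omega$, and $0\le(x-x_0)a'\le Ka$ for $x\ne x_0$, with $K\in(0,1)$.

\noindent{\bf Condition 3} (uncovered strong degeneracy). $x_0\notin\omega$, and $0\le(x-x_0)a'\le Ka$ for $x\neq x_0$, with $K\in[1,2)$. Moreover $1/a\notin L^1(0,1)$, and $\omega$ meets both $(0,x_0)$ and $(x_0,1)$.
\medskip

The leader's cost is $J(f)=\frac12\iint_{\omega\times(0,T)}f^2$, and the followers' costs are
\[
J_i(f,u)=\frac{\alpha_i}2\iint_{O_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\mu_i}2\iint_{\omega_i\times(0,T)}\sigma_i(t)^2u_i^2 .
\]
The numbers $\alpha_i,\mu_i$ are positive, the targets $y_{i,d}$ belong to $L^2(O_{i,d}\times(0,T))$, and the weights $\sigma_i$ are measurable with $\inf\sigma_i>0$. The $i$-th follower plays in $\mathcal U_i=\{u_i:\sigma_iu_i\in L^2(\omega_i\times(0,T))\}$.

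\begin{definition}
Given $f$, we call $u\in\prod_i\mathcal U_i$ a Nash equilibrium if each $u_i$ minimizes $J_i$ over $\mathcal U_i$ when the other components are held fixed.
\end{definition}

Let $\partial G(y)=[G_-(y),G_+(y)]$ be Clarke's gradient. Its end points are the lower and upper limits of $(G(y')-G(y''))/(y'-y'')$ as $y',y''\to y$.

\begin{definition}\label{quasi}
Given $f$, we call $u$ a Nash quasi-equilibrium if there is a measurable $\gamma$, with $\gamma\in\partial G(y)$ a.e.\ in $Q$, such that $u_i=-\mu_i^{-1}\sigma_i^{-2}q^i$ on $\omega_i\times(0,T)$ for all $i$, where $q^i$ solves the Dirichlet problem
\[
-q^i_t-(aq^i_x)_x+(c-\gamma)q^i=\alpha_i(y-y_{i,d})\chi_{O_{i,d}},\qquad q^i(\cdot,T)=0 .
\]
\end{definition}

For $G\in C^1$ this says that the G\^ateaux derivatives $\partial J_i/\partial u_i$ vanish (Proposition \ref{char}). The form above also makes sense when $G$ is not differentiable.

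Let $\bar y$ be a free trajectory, that is, a solution of \eqref{state} with $f=0$, $u=0$ and some initial value in $L^2(0,1)$. A pair $(f,u)$ is \emph{admissible} if $u$ is a Nash quasi-equilibrium for $f$ and $y(\cdot,T)=\bar y(\cdot,T)$. When $G(0)=0$, the choice $\bar y=0$ gives null controllability. We ask how fast the weights must grow as $t\to T$ for admissible pairs to exist for all targets.

The answer involves the distance $d(x,x')=|\int_x^{x'}a^{-1/2}|$. The \emph{walls} are the points $0$ and $1$, together with $x_0$ under Condition 3. The \emph{gaps} are the connected components of $[0,1]\setminus\omega$; under Condition 3 we take instead those of $[0,x_0]\setminus\omega$ and of $[x_0,1]\setminus\omega$. A gap $I$ has finite $d$-length and contains at most one wall. Let $x_I$ be that wall if there is one, and the $d$-midpoint of $I$ otherwise. Put $L_I=\max_{x\in I}d(x,x_I)$ and
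\begin{equation}\label{kappa}
D(x)=\begin{cases}L_I^2-d(x,x_I)^2,&x\in I,\\0,&x\in\omega,\end{cases}
\qquad\qquad \kappa_i^*=\frac14\operatorname*{ess\,sup}_{\omega_i}D .
\end{equation}
For example, $D(x)=d(x',x)\,d(x,x'')$ on a gap $[x',x'']$ without a wall, and $D(x)=d(0,x'')^2-d(0,x)^2$ on a gap $[0,x'']$.

Our main results are the following two theorems. Norms without a subscript are $L^2$ norms, and
\[
\Delta=\|y_0-\bar y(\cdot,0)\|+\sum_i\|\bar y-y_{i,d}\|_{L^2(O_{i,d}\times(0,T))}.
\]

\begin{theorem}\label{T1}
Assume one of Conditions 1--3. Suppose that, for some $C_\sigma>0$ and all $i$,
\begin{equation}\label{lower}
\sigma_i(t)^2\ge C_\sigma^{-1}e^{\kappa_i/(T-t)}\ \text{ on }(0,T),\qquad\text{with }\ \kappa_i>\kappa_i^* .
\end{equation}
There are constants $\mu_0$ and $C$, independent of $y_0$, $\bar y$, $O_{i,d}$ and $y_{i,d}$, such that the following holds whenever $\mu_i\ge\mu_0\alpha_i$ for all $i$.
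\begin{enumerate}
\item[(1)] Every $f$ has a Nash quasi-equilibrium. If $G$ is affine, it is unique and is the unique Nash equilibrium.
\item[(2)] Admissible pairs exist. One of them, $(\bar f,\bar u)$, minimizes $J$ among all admissible pairs, and $\|\bar f\|\le C\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Assume one of Conditions 1--3. Suppose that each $\omega_i$ is a finite union of open intervals, with $\overline{\omega_i}\subset(0,1)\setminus\{x_0\}$ and $\omega_i\subset O_{i,d}$. Suppose also that, for all $i$,
\begin{equation}\label{twosided}
C_\sigma^{-1}e^{\kappa_i/(T-t)}\le\sigma_i(t)^2\le C_\sigma e^{\kappa_i/(T-t)}\ \text{ on }(0,T),\qquad\text{with }\ \kappa_i>0,
\end{equation}
and that $\kappa_i<\kappa_i^*$ for at least one $i$. Fix any $c$, $G$, $\bar y$, $\alpha_i$ and $\mu_i$ as above. Then there is a dense $G_\delta$ set of targets in $\prod_iL^2(O_{i,d}\times(0,T))$ for which no $y_0\in L^2(0,1)$ has an admissible pair.
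\end{theorem}

Thus, for regions $\omega_i$ as in Theorem \ref{T2}, formula \eqref{kappa} gives the exact threshold for controllability with arbitrary observation regions and targets. It depends neither on the potential nor on the nonlinearity. We do not decide the borderline case $\min_i(\kappa_i-\kappa_i^*)=0$, and we make no claim of necessity for followers who do not observe their own regions.

Hierarchical control of parabolic equations goes back to Lions \cite{L}. Araruna, Fern\'andez-Cara and Santos \cite{AFS} proved Stackelberg--Nash controllability to trajectories for unweighted costs, with targets that approach the trajectory rapidly and a common observation region meeting $\omega$. Certain distinct regions, each meeting $\omega$, were allowed in \cite{AFGS}. For degenerate equations in this line, see \cite{AAF} and the recent paper \cite{GLY}. Singular weights in a follower's cost appear, for instance, in \cite[Theorem 1.5]{HP}, where they already allow one boundary follower to be handled without an intersection condition.

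The result we improve is due to Gao, Yang and Zhang \cite[Theorem 1.1]{GYZ}. They treat \eqref{state} with $L^2$ targets and large $\mu_i$, assuming
\[
N=2,\qquad O_{1,d}=O_{2,d},\qquad O_{1,d}\cap\omega\ne\emptyset,\qquad x_0\in\omega,\qquad \sigma_i^2=e^{C_*/[t(T-t)]^4},
\]
together with structural conditions on $a$ that keep the order of degeneracy below two. (Their linearization also presupposes $G(0)=0$.) This weight satisfies \eqref{lower} for every $\kappa_i$, so their setting falls under Theorem \ref{T1} with Condition 1. We keep the largeness of $\mu_i$, drop the first four assumptions, and replace the last by one with the optimal power of $T-t$ and the optimal constant.

For interior degeneracy without followers, Carleman estimates were obtained by Fragnelli and Mugnai \cite{FM}. For $a=|x|^\alpha$ on $(-1,1)$, $0<\alpha<2$, Cannarsa, Ferretti and Martinez \cite{CFM} showed that control from one side is possible exactly when $\alpha<1$; see also \cite{MRR}. This explains the last requirement of Condition 3. The moment and flatness methods of \cite{CFM,MRR} concern time-independent coefficients, whereas linearizing \eqref{state} produces potentials that depend on time.

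For the constant in \eqref{kappa}, the closest work is that of Dard\'e and Ervedoza \cite{DE}, which refines \cite{EZ}. For the constant coefficient heat equation on $(-L,L)$, they prove a boundary observability inequality with the weight $e^{(x^2-L^2)/(2t)}$, note that this weight is sharp, and derive the dual statement for source terms. Lower bounds for exponential weights in integrated observability inequalities are studied for general heat semigroups in \cite{BHT}. Our quadratic weight and the splitting of the conjugated operator are adapted from \cite{DE}.

Two further ingredients are needed, and to our knowledge they are new. The first carries the weight across a degenerate point, in the presence of a bounded potential. The second is an obstruction that the leader cannot remove. Sharpness of an observability inequality is not enough for this, because the followers react to the leader and the linearized potentials depend on the state. We use a Carleman estimate with a growing weight, in the spirit of backward uniqueness \cite{ESS}, and test the equation against concentrated approximate solutions, as in H\"ormander's nonsolvability argument \cite{H}. The treatment of rapidly decaying terms as sources in a fixed point argument is standard \cite{FI,LTT}.

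Section 2 contains the technical lemmas and Section 3 deals with the followers. The Carleman estimates and the linear control result are in Section 4. Theorems \ref{T1} and \ref{T2} are proved in Sections 5 and 6.

\section{Some technical lemmas}

The letters $C$ and $c_0$ denote positive constants that may change from line to line, and $\asymp$ means comparable up to such constants.

Let $V$ consist of the $z\in L^2(0,1)$ that are locally absolutely continuous on $[0,1]\setminus\{x_0\}$ and satisfy $\sqrt a\,z_x\in L^2(0,1)$ and $z(0)=z(1)=0$. If $1/a\in L^1(0,1)$, we also require continuity at $x_0$. This is the space used in \cite{GYZ}. Let $A$ be the self-adjoint operator of the form $\int az_x^2$ on $V$, so that $Az=-(az_x)_x$. For $z$ in the domain $D(A)$, the flux $az_x$ belongs to $H^1(0,1)$, and it vanishes at $x_0$ if $1/a\notin L^1(0,1)$. All equations are understood with this operator.

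By the standard variational theory, for $b\in L^\infty(Q)$, $g\in L^2(Q)$ and $z_0\in L^2(0,1)$, the problem
\begin{equation}\label{lin}
z_t+Az+bz=g,\qquad z(0)=z_0,
\end{equation}
has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')$, of norm at most $C(\|z_0\|+\|g\|)$. It satisfies
\begin{equation}\label{energy}
\|z(t)\|\le C\Big(\|z(t')\|+\int_{t'}^t\|g\|\Big),\qquad 0\le t'\le t\le T,
\end{equation}
and lies in $H^1(t',T;L^2)\cap L^2(t',T;D(A))$ for every $t'>0$. The constants depend only on $T$ and $\|b\|_\infty$. Problem \eqref{state} is well posed in the same class.

\medskip
\noindent{\bf The intrinsic coordinate.} Put $dr=dx/\sqrt a$, $p=\sqrt a$ and $m=p_r/p=a'/(2\sqrt a)$. Then
\[
dx=p\,dr,\qquad av_x=pv_r,\qquad Av=-p^{-1}(pv_r)_r=-v_{rr}-mv_r .
\]
Assume Condition 2 or 3, and let $r=0$ correspond to $x_0$ for the moment. On each side of $x_0$, the function $a/|x-x_0|^K$ is nonincreasing in $|x-x_0|$. Hence $|r|\le\frac2{2-K}|x-x_0|/\sqrt a$, and
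\begin{equation}\label{m}
0\le r\,m(r)\le\nu:=\frac K{2-K}.
\end{equation}
So, on each side, $p$ is nondecreasing and $p/|r|^\nu$ is nonincreasing in $|r|$. In particular $p\ge c_0|r|^\nu$. Note that $\nu<1$ under Condition 2. For $0<r<\delta$, the monotonicity of $p$ gives
\begin{equation}\label{P1}
\sqrt{p(r)}\,|v(r)|\le\sqrt{p(\delta)}\,|v(\delta)|+\int_r^\delta\sqrt p\,|v_r|,
\end{equation}
and, if $pv_r\to0$ at $0$,
\begin{equation}\label{P2}
\sqrt{p(r)}\,|v_r(r)|\le\int_0^r\sqrt p\,|Av| .
\end{equation}
The same holds for $r<0$.

\begin{lemma}\label{stab}
Let $b_n\to b$ weakly-$*$ in $L^\infty(Q)$, and let $g_n\to g$ and $z_{0,n}\to z_0$ weakly in $L^2$. Then the corresponding solutions of \eqref{lin} satisfy $z_n\to z$ and $z_n(T)\to z(T)$ weakly in $L^2$. Moreover $z_n\to z$ strongly in $L^1(Q)$ and in $L^2(((0,1)\setminus\omega)\times(0,T))$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence converging weakly in $L^2(0,T;V)\cap H^1(0,T;V')$. By the Aubin--Lions lemma it converges strongly in $L^2$ away from $x_0$, hence in $L^1(Q)$. We can therefore pass to the limit in $b_nz_n$, and the limit is $z$. If $x_0\in\omega$, the proof is complete. Otherwise \eqref{P1} gives $\sqrt p\,|v|\le C\|v\|_V$. The integral of $z_n^2$ over $\{d(x,x_0)<\delta\}\times(0,T)$ is then at most $C\delta$, so the convergence is strong in $L^2(Q)$.
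\end{proof}

\noindent{\bf Unfolding a gap.} Near a gap $I$ we use $r=\int_{x_I}^xa^{-1/2}$. If $x_I$ is a wall, we keep only the side of $x_I$ to which $I$ belongs. We then extend $p$ and all potentials evenly in $r$, and all solutions and right-hand sides oddly. In every case $I$ becomes $[-L_I,L_I]$, and $D=L_I^2-r^2$ there.

We work on a compact $r$-interval $X$, slightly larger or smaller than $[-L_I,L_I]$, whose end points are not images of $x_0$. Let $Z$ be the set of images of $x_0$ in $X$. It is empty under Condition 1, has at most two points under Condition 2, and is contained in $\{0\}$ under Condition 3. Put $d_Z(r)=\operatorname{dist}(r,Z)$, with $d_Z=1$ if $Z=\emptyset$. Then $|m|\le C/d_Z$ on $X$.

Write $L^2_p=L^2(X,p\,dr)$. Let $\cD$ be the Hilbert space of $v\in H^2_{\rm loc}(X\setminus Z)$ with $v,v_r,Av\in L^2_p$ such that, at each point of $Z$,
\begin{itemize}
\item $v$ and $pv_r$ are continuous, under Condition 2;
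\item $pv_r$ tends to $0$, under Condition 3.
\end{itemize}
Unfolding maps $D(A)$ continuously into $\cD$ and preserves the equations. For $v\in\cD$, integration by parts produces no term $pv_r\bar v$ at $Z$. Under Condition 3 this follows from \eqref{P1} and \eqref{P2}.

Fix $\eta\in(0,\frac14)$ such that
\begin{equation}\label{eta}
(2+\nu)\eta\le\tfrac12(1-\nu)\ \text{ under Condition 2},\qquad(2+\nu)\eta\le\tfrac12\ \text{ under Condition 3}.
\end{equation}
The next estimate is what allows us to cross the degenerate point.

\begin{lemma}\label{ode}
Translate a point of $Z$ to $r=0$. Let $B>0$ and $k\in\mathbb R$, with $k=0$ under Condition 3, and put $\|v\|_h^2=\int|v|^2e^{2kr/h}p\,dr$. There is $C$ such that, for all small $h>0$, all $\xi\in\mathbb R$ and all complex $v\in\cD$ supported in $|r|\le R:=5h^{1-\eta}$,
\[
\|v\|_h+h\|v_r\|_h\le Ch^{3/2+\eta}\|F\|_h,\qquad F=Av+(\ii\xi-B/h^2)v .
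\]
\end{lemma}

\begin{proof}
By reflection we may assume $k\ge0$. Write $\ii\xi-B/h^2=\zeta^2$ with $\zeta_1:=\re\zeta\ge0$. Then $|\zeta|^2=2\zeta_1^2+B/h^2$. Integration by parts gives
\begin{equation}\label{form}
\langle F,v\rangle_h=\|v_r\|_h^2+\zeta^2\|v\|_h^2+\frac{2k}h\langle v_r,v\rangle_h .
\end{equation}
The real part yields $h\|v_r\|_h\le C(\|v\|_h+h^2\|F\|_h)$, so it suffices to estimate $\|v\|_h$.

\emph{Case 1: $\zeta_1\ge k/h+1/R$.} Multiply \eqref{form} by $\bar\zeta$ and take real parts:
\[
(\zeta_1-k/h)\big(\|v_r\|_h^2+|\zeta|^2\|v\|_h^2\big)\le|\zeta|\,\|F\|_h\|v\|_h .
\]
Thus $\|v\|_h\le R|\zeta|^{-1}\|F\|_h\le Ch^{2-\eta}\|F\|_h$, which is enough because $\eta<\frac14$.

\emph{Case 2: $\zeta_1<k/h+1/R$.} Now $\delta:=1/(2|\zeta|)\asymp h$, and $\delta<R$ for small $h$. Let $\tilde p=p$ for $|r|\ge\delta$ and $\tilde p=p(\pm\delta)$ for $0<\pm r<\delta$, so that $p\le\tilde p$. Define
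\[
E=\big(\tilde p^{-1}|pv_r|^2+\tilde p\,|\zeta v|^2\big)^{1/2}.
\]
Then $E(\pm R)=0$ and $\sqrt p\,|v|\le E/|\zeta|$. For $|r|>\delta$, the equation and the identity $\zeta^2+|\zeta|^2=2\zeta_1\zeta$ give
\[
(E^2)_r=4\zeta_1p\re(\zeta v\bar v_r)+mp\big(|\zeta v|^2-|v_r|^2\big)-2p\re(F\bar v_r).
\]
For $0<|r|<\delta$, the functions $E_1=\tilde p^{-1/2}pv_r$ and $E_2=\tilde p^{1/2}\zeta v$ satisfy
\[
E_1'=\zeta(p/\tilde p)E_2-\tilde p^{-1/2}pF,\qquad E_2'=\zeta(\tilde p/p)E_1 .
\]
Consequently
\begin{equation}\label{gron}
|E_r|\le(\zeta_1+m_1)E+\sqrt p\,|F|,\qquad m_1=\begin{cases}|m|/2,&|r|>\delta,\\|\zeta|\,\tilde p/p,&0<|r|<\delta.\end{cases}
\end{equation}

Assume Condition 2. Since $\tilde p/p\le(\delta/|r|)^\nu$ for $|r|<\delta$, \eqref{m} gives $\int_{-R}^Rm_1\le\nu\log(R/\delta)+1/(1-\nu)$. At $r=0$ both $v$ and $pv_r$ are continuous, and $c_0h^\nu\le p(\pm\delta)\le C$. Hence $E(0^-)\le Ch^{-\nu/2}E(0^+)$. Apply Gronwall's lemma from $R$ towards the left. Since $\zeta_1(r'-r)\le k(r'-r)/h+2$ for $-R\le r\le r'\le R$, we obtain
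\begin{equation}\label{Ebound}
e^{kr/h}E(r)\le Ch^{-\nu/2}(R/h)^\nu R^{1/2}\|F\|_h .
\end{equation}
Therefore $\|v\|_h\le Ch^{2-\nu/2-(1+\nu)\eta}\|F\|_h$, and \eqref{eta} gives the claim.

Assume Condition 3, so that $k=0$. We treat $r>0$; the other side is the same. On $[\delta,R]$, \eqref{gron} gives \eqref{Ebound} without the factor $h^{-\nu/2}$. On $(0,\delta)$, \eqref{P1} and \eqref{P2} give
\[
\|v\|_{L^2_p(0,\delta)}\le\delta^{1/2}E(\delta)/|\zeta|+\delta^2\big(|\zeta|^2\|v\|_{L^2_p(0,\delta)}+\|F\|_h\big).
\]
As $\delta^2|\zeta|^2=\frac14$, we get $\|v\|_h\le Ch^{2-(1+\nu)\eta}\|F\|_h$, and \eqref{eta} applies again.
\end{proof}

We also need unique continuation. For power coefficients, continuation from a weakly degenerate point was studied in \cite{CTY}.

\begin{lemma}\label{uc}
Let $b\in L^\infty(Q)$, and let $\varphi$ solve $\varphi_\tau+A\varphi+b\varphi=0$ on $(\tau',T)$ for every $\tau'>0$. If $\varphi=0$ in $\omega\times(0,T)$, then $\varphi=0$ in $Q$.
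\end{lemma}

\begin{proof}
We use the following classical fact \cite{SS}. Consider a parabolic equation on a connected cylinder, with positive $C^1$ principal coefficient and locally bounded lower order coefficients. If a solution of class $L^2(H^2_{\rm loc})$ vanishes in an open set, then it vanishes at all times that occur in that set.

Thus $\varphi$ vanishes on each side of $x_0$ that meets $\omega$, and only Condition 2 remains. After a translation and a reflection, $x_0=0$ and $\varphi=0$ for $x<0$. Fix $\tau_0\in(0,T)$. Let $v=\psi_1(x)\psi_2(\tau)\varphi$, where the cut-offs have small supports and equal $1$ near $0$ and $\tau_0$ respectively. For $\Lambda>1$ and $x>0$ put
\[
\Phi=\Lambda\Big(\int_0^x\frac{1-x'}{a(x')}\,dx'+(\tau-\tau_0)^2\Big),\qquad n=a\Phi_x=\Lambda(1-x),\qquad w=e^{-\Phi}v .
\]
Both $v$ and $av_x$ vanish at $0$, and $a\ge c_0x^K$. Hence $|av_x|\le x^{1/2}\|Av(\tau)\|$ and $|v|\le Cx^{3/2-K}\|Av(\tau)\|$. It follows that
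\[
|w_x|+|w|/a\le C_\Lambda x^{1/2-K}\|Av(\tau)\|,\qquad aw_x^2+w^2/a\le C_\Lambda x^{1-K}\|Av(\tau)\|^2 .
\]
Since $K<1$, the zero extension of $w$ lies in $H^1(L^2)\cap L^2(D(A))$, and the boundary terms at $x=0$ in the next computation vanish. We have $e^{-\Phi}(v_\tau+Av)=P_1w+P_2w$, where
\[
P_1w=Aw+(\Phi_\tau-n^2/a)w,\qquad P_2w=w_\tau-2nw_x+\Lambda w,
\]
and integration by parts gives
\[
2\iint P_1w\,P_2w=\iint\Big(4\Lambda+\frac{2na'}a\Big)\Big(aw_x^2+\frac{n^2}aw^2\Big)-2\Lambda\iint w^2 .
\]
As $a'\ge0$, this yields $\Lambda^3\|e^{-\Phi}v\|^2\le C\|e^{-\Phi}(v_\tau+Av+bv)\|^2$ for large $\Lambda$. The function $v_\tau+Av+bv$ is supported in a set $\{\Phi/\Lambda\ge c_0\}$. Letting $\Lambda\to\infty$, we find $\varphi=0$ near $(0,\tau_0)$. Since $\tau_0$ is arbitrary, the classical fact completes the proof.
\end{proof}

\section{Nash equilibrium}

\subsection{Existence and uniqueness}

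Let $S=\prod_iL^2(\omega_i\times(0,T))$, and let $\cB$ be the closed ball of $L^\infty(Q)$ of radius $\operatorname{Lip}(G)$. We use the weak topology on $L^2$ spaces and the weak-$*$ topology on $\cB$, so that closed balls are compact and metrizable. The followers are described by $\hat u_i=\sigma_i^2u_i$. Given $f$ and $(\hat u,b,\gamma)\in S\times\cB^2$, solve successively
\begin{align}
z_t+Az+(c-b)z&=f\chi_\omega+\sum_i\sigma_i^{-2}\hat u_i\chi_{\omega_i},& z(0)&=z_0:=y_0-\bar y(0),\label{zeq}\\
-q^i_t+Aq^i+(c-\gamma)q^i&=\alpha_i(z+\bar y-y_{i,d})\chi_{O_{i,d}},& q^i(T)&=0.\label{qeq}
\end{align}
Let $\Pi(f,\hat u,b,\gamma)$ be the set of $(\hat u',b',\gamma')\in S\times\cB^2$ such that, almost everywhere,
\[
\hat u_i'=-q^i/\mu_i\ \text{ on }\omega_i\times(0,T),\qquad b'z=G(\bar y+z)-G(\bar y),\qquad\gamma'\in\partial G(\bar y+z).
\]
This set is nonempty and convex. By construction, $u$ is a quasi-equilibrium for $f$ exactly when $(\hat u,b,\gamma)\in\Pi(f,\hat u,b,\gamma)$ for some $b,\gamma$, and then $y=\bar y+z$. By \eqref{energy},
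\begin{equation}\label{small}
\|\hat u'\|\le C_1\max_i\frac{\alpha_i}{\mu_i}\,\big(\|f\|+\|\hat u\|+\Delta\big),
\end{equation}
where $C_1$ depends only on $N$, $T$, $\|c\|_\infty$, $\operatorname{Lip}(G)$ and the numbers $\inf\sigma_i$.

\begin{lemma}\label{closed}
The graph of $\Pi$ is sequentially closed, and $z(T)$ is sequentially continuous, for the above topologies. This remains true if $y_0$ and the targets also vary weakly.
\end{lemma}

\begin{proof}
By Lemma \ref{stab}, $z_n$, $z_n(T)$ and $q^i_n$ converge weakly, and $z_n\to z$ in $L^1(Q)$. So the first two relations defining $\Pi$ pass to the limit. Along a subsequence $z_n\to z$ a.e. Since $G_+$ is bounded and upper semicontinuous, Fatou's lemma gives $\int_U\gamma'\le\int_UG_+(\bar y+z)$ for every measurable $U\subset Q$. The lower bound by $G_-$ is obtained in the same way.
\end{proof}

We shall use the Kakutani--Fan theorem \cite{Fan}: a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.

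\begin{proposition}\label{exist}
Let $\mu_i\ge2C_1\alpha_i$ for all $i$. Then every $f$ has a quasi-equilibrium, and every quasi-equilibrium satisfies $\|\hat u\|\le\|f\|+\Delta$. If $G$ is affine, the quasi-equilibrium is unique.
\end{proposition}

\begin{proof}
The bound follows from \eqref{small} with $\hat u'=\hat u$. By \eqref{small} again, $\Pi(f,\cdot)$ maps $\{\|\hat u\|\le\|f\|+\Delta\}\times\cB^2$ into itself, so it has a fixed point. If $G$ is affine, the difference of two quasi-equilibria is a quasi-equilibrium of the linear problem with zero data. The bound shows that it vanishes.
\end{proof}

\subsection{Characterization}

\begin{proposition}\label{char}
If $G\in C^1$, then $u\in\prod_i\mathcal U_i$ is a quasi-equilibrium if and only if $\partial J_i/\partial u_i(f,u)=0$ for all $i$. If $G$ is affine, quasi-equilibria and Nash equilibria coincide.
\end{proposition}

\begin{proof}
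Perturb $u_i$ in a direction $w\in\mathcal U_i$. The perturbed states converge to $y$ in $L^2(Q)$. The difference quotients solve linear equations whose potentials are bounded and tend to $c-G'(y)$ in measure. By Lemma \ref{stab}, they converge weakly to the solution of $\dot y_t+A\dot y+(c-G'(y))\dot y=w\chi_{\omega_i}$, $\dot y(0)=0$. By duality with the equation for $q^i$, where $\gamma=G'(y)$, the derivative of $J_i$ in the direction $w$ equals
\[
\iint_{\omega_i\times(0,T)}(q^i+\mu_i\sigma_i^2u_i)\,w .
\]
This proves the first statement. The second follows because $J_i$ is then convex in $u_i$.
\end{proof}

\section{Null controllability and Carleman estimates for the linear system}

From now on $\tau=T-t$ and $\cP_\pm=\pm\partial_\tau+A$. Thus $\cP_-$ is the operator of the state equation and $\cP_+$ is that of its adjoint. The goal of this section is the following inequality for the solutions of $\cP_+\varphi+b\varphi=0$ in $Q$ with $\varphi|_{\tau=0}\in L^2(0,1)$:
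\begin{equation}\label{obs}
\|\varphi|_{\tau=T}\|^2+\iint_Qe^{-2(D(x)/4+\varepsilon_0)/\tau}\varphi^2\le C\iint_{\omega\times(0,T)}\varphi^2 .
\end{equation}

\begin{proposition}\label{dual}
Assume \eqref{lower} and put $\varepsilon_0=\min_i(\kappa_i-\kappa_i^*)$. Suppose that \eqref{obs} holds uniformly for potentials bounded by $\|c\|_\infty+\operatorname{Lip}(G)$. Then there is $C_0$ such that, for all $z_0\in L^2(0,1)$, $\hat u\in S$ and $b\in\cB$, some $f$ with $\|f\|\le C_0(\|z_0\|+\|\hat u\|)$ drives the solution of \eqref{zeq} to zero at $t=T$.
\end{proposition}

\begin{proof}
Let $\varphi$ run over the solutions of $\cP_+\varphi+(c-b)\varphi=0$. The state vanishes at $t=T$ if and only if, for all of them,
\[
-\iint_{\omega\times(0,T)}f\varphi=\langle z_0,\varphi|_{\tau=T}\rangle+\sum_i\iint_{\omega_i\times(0,T)}\sigma_i^{-2}\hat u_i\varphi .
\]
We have $\sigma_i^{-2}\le C_\sigma e^{-(D/4+\varepsilon_0)/\tau}$ a.e.\ on $\omega_i\times(0,T)$. By \eqref{obs}, the right-hand side is a linear functional of $\varphi|_{\omega\times(0,T)}$ of norm at most $C_0(\|z_0\|+\|\hat u\|)$. The Riesz theorem provides $f$.
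\end{proof}

We next prove two Carleman estimates at once. The sign $s=+1$ serves for Theorem \ref{T1}, and $s=-1$ for Theorem \ref{T2}. Let $X$ and $Z$ be as in Section 2, and put
\begin{equation}\label{beta}
\beta(r)=\frac\lambda4(L^2-r^2)-s\varepsilon\sum_{r_0\in Z}|r-r_0|^{1+\eta},\qquad\lambda,L,\varepsilon>0,\quad s(\lambda-1)>0 .
\end{equation}
Write $\cE(v)=\tau^{-1}v_r^2+\tau^{-3}v^2$. In the variables $(r,\tau)$, integrals are taken with respect to $dr\,d\tau$.

\begin{proposition}\label{carl}
Assume that $\beta+3\beta'^2>0$ on $X$ and $\beta>0$ on $Z$. Let $M>0$. There are $\tau_1\in(0,\min\{1,T/2\})$, a constant $C$ and a weight $W$ on $X\times(0,\tau_1)$ with the following properties. First,
\begin{equation}\label{W}
W=e^{-2s\beta/\tau}\ \text{ if }d_Z\ge4\tau^{1-\eta},\qquad C^{-1}\le\frac W{p\,e^{-2s\beta/\tau}}\le\exp\big(C\tau^{-\eta^2}\big)\ \text{ a.e.}
\end{equation}
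Second,
\begin{equation}\label{C}
\iint\cE(v)\,W\le C\iint|\cP_sv+bv|^2\,W
\end{equation}
whenever $|b|\le M/\tau$ and $v\in H^1(0,\tau_1;L^2_p)\cap L^2(0,\tau_1;\cD)$ is real, with compact support in the interior of $X\times(0,\tau_1)$.
\end{proposition}

\begin{proof}
Put $\rho=\tau^{1-\eta}$ and $F=\cP_sv+bv$. The constants below do not depend on $\tau_1$, which is decreased finitely many times.

\emph{Step 1: functions supported in $\{d_Z\ge\rho\}$.} Let $w=e^{-s\beta/\tau}v$ and $U=(\beta+\beta'^2)/\tau^2$. Then $e^{-s\beta/\tau}F=P_1w+sP_2w+P_3w$, where
\begin{gather*}
P_1w=-w_{rr}-Uw,\qquad P_2w=w_\tau-\frac{2\beta'}\tau w_r-\frac w{2\tau},\\
P_3w=\frac s\tau\Big(\frac12-\beta''\Big)w-m\Big(w_r+\frac{s\beta'}\tau w\Big)+bw .
\end{gather*}
The function $\beta$ is smooth near the support of $w$. Integration by parts, justified by density, gives
\begin{align*}
2\iint(-w_{rr})P_2w&=-\iint(1+2\beta'')\frac{w_r^2}\tau,\\
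2\iint(-Uw)P_2w&=\iint\Big(U_\tau-\frac{2(U\beta')_r}\tau+\frac U\tau\Big)w^2=-\iint(1+2\beta'')(\beta+3\beta'^2)\frac{w^2}{\tau^3}.
\end{align*}
By \eqref{beta},
\[
H:=-s(1+2\beta'')=|\lambda-1|+2\varepsilon\eta(1+\eta)\sum_{r_0\in Z}|r-r_0|^{\eta-1}\asymp d_Z^{\eta-1}.
\]
Hence $c_0\iint H\cE(w)\le\iint|P_1w+sP_2w|^2$. On the other hand $|m|+|\beta''|\le C/d_Z$. Since $\rho^{1+\eta}=\tau^{1-\eta^2}$, on the support of $w$ we have
\[
|P_3w|^2\le C\tau d_Z^{-2}\,\cE(w)\le C\tau d_Z^{-1-\eta}H\cE(w)\le C\tau^{\eta^2}H\cE(w).
\]
This term is absorbed when $\tau_1$ is small. Returning to $v$, we obtain
\begin{equation}\label{out}
\iint\cE(v)W_{\rm out}\le C\iint F^2W_{\rm out},\qquad W_{\rm out}=e^{-2s\beta/\tau}.
\end{equation}
If $Z=\emptyset$, take $W=W_{\rm out}$ and the proof is finished.

\emph{Step 2: functions supported in $\{d_Z\le4\rho\}$.} The points of $Z$ can be treated separately. Translate one of them to $0$, and let $B>0$ and $k$ be the values of $\beta$ and $\beta'$ there. Under Condition 3, $k=0$ because $\beta$ is even. Near this point define
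\[
W_{\rm in}=p\,\exp\Big(-2s\frac{B+kr}\tau+2\varepsilon(5/2)^{1+\eta}\tau^{-\eta^2}\Big).
\]
Choose $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$, and put $\psi_j(\tau)=\psi(\tau^{-1/2}-j)$. Only large $j$ occur. With $h=j^{-2}$, on the support of $\psi_jv$ we have
\[
|\tau-h|\le Ch^{3/2},\qquad|r|\le5h^{1-\eta},\qquad|\psi_j'|\le C\tau^{-3/2}.
\]
On that set, Taylor's formula gives
\[
\frac{B+kr}\tau=\frac{2B}h-\frac{B\tau}{h^2}+\frac{kr}h+O(1),\qquad\tau^{-\eta^2}=h^{-\eta^2}+O(1).
\]
So, up to a factor depending only on $h$, the weight $W_{\rm in}$ is uniformly comparable to $p\,e^{2sB\tau/h^2-2skr/h}$. The function $\tilde v=e^{sB\tau/h^2}\psi_jv$ satisfies
\[
(s\partial_\tau+A-B/h^2)\tilde v=e^{sB\tau/h^2}\cP_s(\psi_jv).
\]
Take the Fourier transform in $\tau$, apply Lemma \ref{ode} with $-sk$ in place of $k$, and use Plancherel's theorem. This gives
\[
\iint\psi_j^2\,\cE(v)W_{\rm in}\le Ch^{2\eta}\iint\big(\psi_j^2F^2+(\psi_j^2b^2+\psi_j'^2)v^2\big)W_{\rm in}.
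\]
After summation over $j$, the terms with $v^2$ on the right are at most $C\tau_1^{2\eta}\iint\cE(v)W_{\rm in}$. For small $\tau_1$ we conclude that
\begin{equation}\label{in}
\iint\cE(v)W_{\rm in}\le C\iint F^2W_{\rm in}.
\end{equation}

\emph{Step 3: gluing.} In the notation of Step 2, $\beta=B+kr-s\varepsilon|r|^{1+\eta}+O(r^2)$, and $\rho^2/\tau\le1$. Hence, on $\{d_Z\le4\rho\}$,
\begin{equation}\label{ratio}
\frac{p\,W_{\rm out}}{W_{\rm in}}\asymp\exp\Big(2\varepsilon\tau^{-\eta^2}\big[(d_Z/\rho)^{1+\eta}-(5/2)^{1+\eta}\big]\Big).
\end{equation}
Also $c_0\tau^\nu\le p\le C$ where $d_Z\ge\rho$. For small $\tau_1$ it follows that
\begin{equation}\label{compare}
W_{\rm out}\le\tau^2W_{\rm in}\ \text{ on }\{\rho\le d_Z\le2\rho\},\qquad W_{\rm in}\le\tau^2W_{\rm out}\ \text{ on }\{3\rho\le d_Z\le4\rho\}.
\end{equation}
Set $W=W_{\rm out}\chi_{\{d_Z>\rho\}}+W_{\rm in}\chi_{\{d_Z<4\rho\}}$. Then \eqref{W} follows from \eqref{ratio} and the bounds on $p$.

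Let $\psi_{\rm out}$ and $\psi_{\rm in}$ be smooth functions of $d_Z/\rho$. The first is $0$ for $d_Z\le\rho$ and $1$ for $d_Z\ge2\rho$. The second is $1$ for $d_Z\le3\rho$ and $0$ for $d_Z\ge4\rho$. For either of them, the commutator
\[
[\cP_s,\psi]v=(s\psi_\tau-\psi_{rr}-m\psi_r)v-2\psi_rv_r
\]
is supported in the corresponding set in \eqref{compare}, and its square is at most $C\tau^{-1}\cE(v)$. Apply \eqref{out} to $\psi_{\rm out}v$ and \eqref{in} to $\psi_{\rm in}v$. By \eqref{compare},
\[
\iint_{\{d_Z>2\rho\}}\cE(v)W_{\rm out}+\iint_{\{d_Z<3\rho\}}\cE(v)W_{\rm in}\le C\iint F^2W+C\tau_1\iint\cE(v)W .
\]
By \eqref{compare} again, the left-hand side is at least $\frac12\iint\cE(v)W$, which is finite. A last decrease of $\tau_1$ gives \eqref{C}.
\end{proof}

\begin{theorem}\label{obsthm}
Assume one of Conditions 1--3. For all $\varepsilon_0,M>0$ there is $C$ such that \eqref{obs} holds whenever $\|b\|_\infty\le M$.
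\end{theorem}

\begin{proof}
\emph{Step 1: the inequality with a remainder.} Unfold a gap $I$. Points of $\omega$ accumulate at each end of $I$ that is not a wall. So, for small $\delta>0$, we can choose $X\subset(-L_I-\delta,L_I+\delta)$ that contains $[-L_I,L_I]$ in its interior and whose end points correspond to points of $\omega$. In \eqref{beta} take $s=1$, $\lambda=1+\delta$ and $L=L_I+\delta$. If first $\delta$ and then $\varepsilon$ are small, then
\[
0<\beta\le D/4+\varepsilon_0\quad\text{on }X .
\]
In particular $W\le Cp\,e^{-c_0/\tau}$ by \eqref{W}.

Let $\psi_1(r)$ be compactly supported in the interior of $X$ and equal to $1$ near $[-L_I,L_I]$, with $\psi_1'$ supported in the image of a compact set $\omega'\subset\omega$. Let $\psi_2(\tau)$ equal $1$ on $[0,\tau_1/2]$ and vanish near $\tau_1$. We may apply \eqref{C} to $\psi_1\psi_2\varphi$: an extra cut-off at $\tau=0$ is removed by a passage to the limit, thanks to the decay of $W$. The terms containing derivatives of $\psi_1$ are handled by the inequality
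\[
\iint_{\omega'\times(0,T)}\tau a\varphi_x^2\le C\iint_{\omega\times(0,T)}\varphi^2,
\]
which follows by multiplying the equation by $\tau\psi^2\varphi$, with $\psi\in C_c^\infty(\omega)$ equal to $1$ on $\omega'$. The term containing $\psi_2'$ is supported in $\tau\ge\tau_1/2$. Using the lower bound in \eqref{W}, we obtain a neighborhood $U_I$ of $I$ such that
\[
\int_0^{\tau_1/2}\!\!\int_{U_I}e^{-2(D/4+\varepsilon_0)/\tau}\varphi^2\,dx\,d\tau\le C\iint_{\omega\times(0,T)}\varphi^2+C\int_{\tau_1/2}^T\|\varphi\|^2\,d\tau .
\]
Finitely many $U_I$ cover the compact set $[0,1]\setminus\omega$. Under Condition 3, neighborhoods and coverings are taken in $[0,x_0]$ and in $[x_0,1]$ separately. Hence, for some $\tau_2\in(0,T)$,
\begin{equation}\label{rem}
\iint_Qe^{-2(D/4+\varepsilon_0)/\tau}\varphi^2\le C\iint_{\omega\times(0,T)}\varphi^2+C\int_{\tau_2}^T\|\varphi\|^2\,d\tau .
\end{equation}

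\emph{Step 2: removal of the remainder.} We claim that $\int_{\tau_2}^T\|\varphi\|^2\le C\iint_{\omega\times(0,T)}\varphi^2$. Otherwise there are solutions $\varphi_n$, with potentials $|b_n|\le M$, such that
\[
\int_{\tau_2}^T\|\varphi_n\|^2=1,\qquad\iint_{\omega\times(0,T)}\varphi_n^2\to0 .
\]
The function $D$ is bounded. So \eqref{rem} and \eqref{energy} show that $\varphi_n(\tau')$ is bounded in $L^2(0,1)$ for each $\tau'>0$. Extract a subsequence along which $b_n$ converges weakly-$*$. Lemma \ref{stab} and a diagonal argument give a limit $\varphi$ that solves the limit equation on every $(\tau',T)$ and vanishes in $\omega\times(0,T)$. The strong convergence outside $\omega$ gives $\int_{\tau_2}^T\|\varphi\|^2=1$. This contradicts Lemma \ref{uc}.

The claim, \eqref{rem} and \eqref{energy} together give \eqref{obs}.
\end{proof}

\section{Controllability of the semilinear system}

\begin{proof}[Proof of Theorem \ref{T1}]
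By Theorem \ref{obsthm}, Proposition \ref{dual} applies. Put $\mu_0=2C_1(1+C_0)$. Statement (1) follows from Propositions \ref{exist} and \ref{char}.

For (2), consider the compact convex set
\[
\mathcal K=\{\|f\|\le2C_0\Delta\}\times\{\|\hat u\|\le\Delta\}\times\cB^2 .
\]
For $\|\hat u\|\le\Delta$ and $b\in\cB$, let $\mathcal F(\hat u,b)$ be the set of controls of norm at most $2C_0\Delta$ that drive the solution of \eqref{zeq} to zero at $t=T$. It is convex, and it is nonempty by Proposition \ref{dual}. By \eqref{small} and the choice of $\mu_0$, the correspondence
\[
(f,\hat u,b,\gamma)\longmapsto\mathcal F(\hat u,b)\times\Pi(f,\hat u,b,\gamma)
\]
maps $\mathcal K$ into itself. Its values are nonempty and convex, and its graph is closed by Lemma \ref{closed}. So it has a fixed point, which gives an admissible pair with $\|f\|\le2C_0\Delta$.

Now take admissible pairs $(f_n,u_n)$ along which $J$ tends to its infimum, with associated potentials $b_n,\gamma_n\in\cB$. By Proposition \ref{exist}, the sequence $\hat u_n$ is bounded. A subsequence of $(f_n,\hat u_n,b_n,\gamma_n)$ therefore converges, and its limit gives an admissible pair $(\bar f,\bar u)$ by Lemma \ref{closed}. This pair is optimal because $J$ is weakly lower semicontinuous. In particular $\|\bar f\|\le2C_0\Delta$.
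\end{proof}

\section{Lack of controllability below the critical weight}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal Y_n$ be the set of targets for which some $y_0$ has an admissible pair with $\|y_0\|+\|f\|+\|\hat u\|\le n$. By weak compactness and Lemma \ref{closed}, $\mathcal Y_n$ is closed. The complement of $\bigcup_n\mathcal Y_n$ is thus a $G_\delta$ set, and it remains to show that it is dense. In the rest of the proof all functions are written in the time variable $\tau$.

\emph{Step 1: the weight.} By hypothesis, $D>4\kappa_j$ at some point of some $\omega_j$. Unfold the gap $I$ containing this point, and identify each $\omega_i\cap I$ with its image in $[-L_I,L_I]$, mirror image included. Let $Z$ be the set of images of $x_0$ in $(-L_I,L_I)$. Choose $L<L_I$ so close to $L_I$ that $Z\subset(-L,L)$ and $L^2-r^2>4\kappa_j$ at that point. For small $\varepsilon_1>0$, the function
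\[
\beta_1=\frac14(L^2-r^2)+\varepsilon_1\sum_{r_0\in Z}|r-r_0|^{1+\eta}
\]
has exactly two zeros in $[-L_I,L_I]$. They are simple and interior, and $\beta_1$ is positive between them and negative outside. Define
\[
\frac1\lambda=\max_i\ \max_{\overline{\omega_i}}\frac{\beta_1}{\kappa_i}>1,\qquad\beta=\lambda\beta_1,
\]
where empty sets are ignored. Then $\beta$ has the form \eqref{beta} with $s=-1$. After relabeling the followers, there is $r_*\in\overline{\omega_1}$ with
\begin{equation}\label{contact}
\beta(r_*)=\kappa_1,\qquad\beta\le\kappa_i\ \text{ on }\omega_i\ \text{ for all }i .
\end{equation}
The point $r_*$ is interior to the gap, and it is neither a wall nor in $Z$. If the gap was reflected, then $\beta$ is even and we take $r_*$ on the original side. The set $\omega_1$ contains an interval with end point $r_*$. We assume that it lies to the right of $r_*$; the other case is symmetric.

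Take for $X\subset(-L_I,L_I)$ an interval slightly larger than $\{\beta\ge0\}$. Then $\beta<0$ at the ends of $X$, and the hypotheses of Proposition \ref{carl} hold.

\emph{Step 2: test functions.} Put $B=\beta(r_*)>0$, $k=\beta'(r_*)$ and $\tilde r=r-r_*$. For $\theta>1$ and $\varsigma$ near $1$, let
\[
\Psi(r,\varsigma)=-\frac{\big(\tilde r-2\theta(k+\ii\sqrt{B+k^2})\big)^2}{4(\varsigma+\theta-1)},\qquad
\Theta=\re\Psi-\frac{\beta}\varsigma=\frac{\theta^2B+\theta k\tilde r-\tilde r^2/4}{\varsigma+\theta-1}-\frac{\beta(r)}\varsigma .
\]
At $(r_*,1)$, the function $\Theta$ has value $(\theta-1)B$, zero gradient, and Hessian
\[
\begin{pmatrix}-\frac1{2\theta}-\beta''(r_*)&k(1-\frac1\theta)\\[1mm]k(1-\frac1\theta)&-2B(1-\frac1\theta)\end{pmatrix}.
\]
Since $\beta''(r_*)\ge-\lambda/2>-1/2$, this matrix is negative definite when $\theta$ is close to $1$. Fix such a $\theta$. Let $\psi(r,\varsigma)$ be a cut-off with small support, equal to $1$ near $(r_*,1)$. In particular we require that $|\varsigma-1|<\frac12$ on the support, and that $\beta'$ does not vanish there if $k\ne0$. For small $h>0$ define
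\[
\varphi_h(r,\tau)=\psi(r,\varsigma)\,(\varsigma+\theta-1)^{-1/2}\exp\frac{\Psi(r,\varsigma)-(\theta-1)B}h,\qquad\varsigma=\frac\tau h .
\]
The factor multiplying $\psi$ is a multiple of a translated heat kernel, so it is annihilated by $\partial_\tau-\partial_r^2$. Each derivative in $r$ costs at most $C/h$, and $m$ is bounded near $r_*$. Hence
\begin{equation}\label{packet}
|\varphi_h|+h|\cP_+\varphi_h|\le Ce^{\beta/\tau}\Gamma_h,\qquad\Gamma_h=\exp\Big(-c_0\frac{\tilde r^2}h-c_0\frac{(\tau-h)^2}{h^3}\Big),\qquad\|\Gamma_h\|\le Ch .
\end{equation}

Put $\ell=h$ if $k\ne0$, and $\ell=h^{1/2}$ if $k=0$. On the box $Q_h=(r_*,r_*+\ell)\times(h,h+h^{3/2})$ we have $|\beta-\kappa_1|\le Ch$ and $|\Theta-(\theta-1)B|\le Ch$. So \eqref{twosided} gives
\begin{equation}\label{box}
\sigma_1^{-2}|\varphi_h|\ge c_0\quad\text{on }Q_h .
\end{equation}
We also have, for every $i$,
\begin{equation}\label{layer}
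\int\|\sigma_i^{-2}\varphi_h(\cdot,\tau)\|_{L^2(\omega_i)}\,d\tau\le Ch^{3/2}\ell^{1/2}.
\end{equation}
Indeed, $\sigma_i^{-2}|\varphi_h|\le Ce^{(\beta-\kappa_i)/\tau}\Gamma_h$, and $\beta\le\kappa_i$ on $\omega_i$. If $k=0$, it is enough to integrate $\Gamma_h$. If $k\ne0$, use $\beta$ as a variable on the support of $\varphi_h$. The integral of $e^{2(\beta-\kappa_i)/\tau}$ in $r$ over $\{\beta\le\kappa_i\}$ is then at most $Ch$, and the time factor of $\Gamma_h$ contributes $Ch^{3/2}$.

\emph{Step 3: the targets.} Let $\vartheta=h^{-1}\operatorname{Im}\Psi(r,\tau/h)$ be the phase of $\varphi_h$. Fix a nonzero $\psi_0\in C_c^\infty((0,1)^2)$ with $\psi_0\ge0$, and put $\psi_h=\psi_0(\tilde r/\ell,(\tau-h)/h^{3/2})$. Choose $\vartheta_h\in\{0,\pi/2\}$ such that $\iint\psi_h\cos^2(\vartheta-\vartheta_h)\ge\frac12\iint\psi_h$. Define
\[
q_h=h^{33/16}\,|Q_h|^{-1/2}\,\psi_h\cos(\vartheta-\vartheta_h),\qquad|Q_h|=\ell h^{3/2}.
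\]
A derivative in $r$ costs at most $C/h$, and a derivative in $\tau$ at most $C/h^2$. Therefore
\[
\|\partial_\tau q_h\|+\|Aq_h\|+\|\tau^{-2}q_h\|\le Ch^{1/16},\qquad\|q_h(\cdot,\tau)\|\le Ch^{5/4}.
\]
By \eqref{box},
\begin{equation}\label{main}
\re\Big(e^{-\ii\vartheta_h}\iint\sigma_1^{-2}q_h\varphi_h\,p\Big)\ge c_0h^{33/16}|Q_h|^{1/2}=c_0h^{45/16}\ell^{1/2}.
\end{equation}

From now on $h$ runs through the numbers $4^{-n}$ with $n\ge n_0$, where $n_0$ is large. Let $q_*=\sum_hq_h$, regarded as a function on $Q$. It vanishes outside $\omega_1\times(0,T)$ and belongs to $H^1(0,T;L^2)\cap L^2(0,T;D(A))$. Moreover $\tau^{-2}q_*\in L^2(Q)$ and $\|q_*(\tau)\|\le C\tau^{5/4}$, and $q_*=q_h$ on the support of $\varphi_h$. Consider the targets such that, for all sufficiently small $\tau$,
\begin{equation}\label{bad}
y_{1,d}=\bar y-\cP_+q_*,\qquad y_{i,d}=\bar y\quad(i\ge2).
\end{equation}
They form a dense set, since any target can be changed into one of them on an arbitrarily short time interval. Suppose that, for such targets, some $y_0$ has an admissible pair. We shall reach a contradiction. Constants may now depend on this pair.

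\emph{Step 4: decay of the state.} Let $z$, $q^i$, $b$ and $\gamma$ be as in \eqref{zeq}--\eqref{qeq}. We have $z|_{\tau=0}=0$ and $z\in H^1(0,T/2;L^2)$, so $\|z(\tau)\|\le C\tau^{1/2}$. Put $\tilde q^1=q^1-\alpha_1q_*$, and $\tilde q^i=q^i$ for $i\ge2$. These functions vanish at $\tau=0$. By \eqref{bad} and the inclusion $\omega_1\subset O_{1,d}$, for small $\tau$ they satisfy
\[
\cP_+\tilde q^i+(c-\gamma)\tilde q^i=\alpha_iz\chi_{O_{i,d}}-\delta_{i1}\alpha_1(c-\gamma)q_* .
\]
Hence \eqref{energy} gives
\begin{equation}\label{qdecay}
\|\tilde q^i(\tau)\|\le C\tau^{3/2},\qquad\text{and so}\qquad\int_0^T\tau^{-15/4}\|q^i(\tau)\|^2\,d\tau<\infty .
\end{equation}
The leader does not act in $X$, so there
\begin{equation}\label{g}
\cP_-z+(c-b)z=g:=-\sum_i\mu_i^{-1}\sigma_i^{-2}q^i\chi_{\omega_i}.
\end{equation}

Extend $z$, $g$ and $c-b$ by zero for $\tau<0$. This preserves \eqref{g} and the regularity of $z$. Let $\psi_1(r)$ be compactly supported in the interior of $X$ and equal to $1$ near $\{\beta\ge0\}$. Let $\psi_2(\tau)$ equal $1$ on $[0,\tau_1/2]$ and vanish near $\tau_1$. We decrease $\tau_1$ so that $W=e^{2\beta/\tau}$ on the sets $\omega_i$, near $r_*$, and on the support of $\psi_1'$. For small $\tau_0>0$, apply \eqref{C} with $s=-1$ to
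\[
v=\tau^{-15/8}\psi_1(r)\psi_2(\tau)\,z(r,\tau-\tau_0),
\]
with the potential $(c-b)(r,\tau-\tau_0)-15/(8\tau)$. The right-hand side has three parts, and each is bounded independently of $\tau_0$.
\begin{itemize}
\item The part containing $g(r,\tau-\tau_0)$ is bounded by \eqref{twosided} and \eqref{qdecay}. Indeed, by \eqref{contact} and $\kappa_i>0$,
\[
\tau^{-15/4}W\le(\tau-\tau_0)^{-15/4}e^{2\kappa_i/(\tau-\tau_0)}\quad\text{on }\omega_i,\ \text{ for }\tau>\tau_0 .
\]
\item On the support of $\psi_1'$ we have $\beta\le-c_0$, so $\tau^{-15/4}W$ is bounded.
\item On the support of $\psi_2'$ we have $\tau\ge\tau_1/2$, so $\tau^{-15/4}W\le Cp$.
\end{itemize}
Letting $\tau_0\to0$, we find that $\tau^{-27/4}z^2e^{2\beta/\tau}$ is integrable near $(r_*,0)$. Consequently
\begin{equation}\label{zdecay}
\|e^{\beta/\tau}z\|_{L^2(\operatorname{supp}\varphi_h)}\le Ch^{27/8}.
\end{equation}

\emph{Step 5: the contradiction.} Multiply \eqref{g} by $\varphi_hp$ and integrate by parts. By \eqref{packet}, \eqref{zdecay} and $\ell\ge h$,
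\[
\Big|\iint g\varphi_hp\Big|=\Big|\iint z\,(\cP_++c-b)\varphi_h\,p\Big|\le Ch^{27/8}\,h^{-1}\|\Gamma_h\|\le Ch^{46/16}\ell^{1/2}.
\]
On the other hand, substitute $q^i=\tilde q^i+\delta_{i1}\alpha_1q_*$ in the definition of $g$. By \eqref{main}, \eqref{layer} and \eqref{qdecay},
\[
\Big|\iint g\varphi_hp\Big|\ge c_0h^{45/16}\ell^{1/2}-Ch^3\ell^{1/2}.
\]
These two bounds are incompatible as $h\to0$. Hence no target satisfying \eqref{bad} belongs to $\bigcup_n\mathcal Y_n$, and the theorem is proved.
\end{proof}

\end{document}
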